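\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EEA}{E_{\operatorname{EA}}}
\newcommand{\EME}{E_{\operatorname{ME}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{\textbf{Sharp limits on position-based error exponents\\ when the shared
entanglement is restricted}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Wang, and Wilde used position-based coding to show that the
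entanglement-assisted error exponent of a quantum channel at rate $R$ is at
least $(1-s)(I_s-R)$, where $I_s$ is a R\'enyi mutual information of order
$s\in[0,1)$. Their code consumes exponentially many copies of a state that need
not be maximally entangled. We ask how far the bound, or the resource behind it,
can be improved. We prove that $1-s$ is the best coefficient valid for all
finite-dimensional channels, and that the best coefficient becomes exactly
$(1-s)/(2-s)$ if only maximally entangled states are shared, however large they
are. In the worst case, half of the bound is therefore lost. Achievability comes
from a general conversion: an exponent $E$ that is achievable with arbitrary
entanglement at a rate $R\geq E$ is achievable with maximally entangled states
at rate $R-E$. An explicit family of erasure-like channels shows that the
penalty $E$ cannot be replaced by $cE$ for any constant $c<1$. For other members
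of this family, at rates $\log_2M$ with $M\geq5$ an integer in an explicit
range, no finite rate of entanglement attains the optimal exponent. There we
determine the constant $\nu>0$ for which the best exponent with $Q$ entangled
qubits per channel use is $(\nu+o(1))Q$ as $Q\to\infty$, whether or not
additional maximally entangled states are free.
\end{abstract}

\section{Introduction}

Prior entanglement makes classical communication over a quantum channel
unusually tractable. The capacity has a single-letter formula, and maximally
entangled states suffice to achieve it \cite{BSST02}. At a rate below capacity,
the quality of the best codes is measured by the error exponent, which is the
exponential rate at which their error probability decays. Qi, Wang, and Wilde
\cite{QWW18} analyzed the position-based code of Anshu, Jain, and Warsi
\cite{AJW19} in this regime and obtained the bound
\begin{equation}
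\EEA(\cN,R)\geq(1-s)\,[I_s(\cN)-R],\qquad s\in[0,1),
\label{eq:intro-qww}
\end{equation}
where $I_s(\cN)$ is a Petz--R\'enyi mutual information of the channel $\cN$.
Cheng sharpened the one-shot analysis \cite{Che23}. Cheng and Liu then proved a
bound of Gallager's form \cite{CL25}, and Cheng and Berta showed that the
information quantity in that bound can be strictly superadditive \cite{CB26}.

Position-based coding is expensive. It requires one copy of a bipartite state
for each message, and this state is in general only partially entangled. One
could thus hope to improve \eqref{eq:intro-qww} either by raising the
coefficient $1-s$ or by obtaining the same bound from a simpler resource, such
as EPR pairs.

The form of the shared state is known to matter for some other tasks. Channel
simulation can require states with large entanglement spread
\cite{BDHSW14,Har09}. For zero-error communication with a single channel use,
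maximally entangled states were shown to be suboptimal by Stahlke for a quantum
channel \cite{Sta16} and by Man\v{c}inska for a classical one \cite{Man26}. In
the opposite direction, Coudron and Harrow \cite{CH19} showed that EPR pairs can
replace any shared state in communication complexity, at the cost of an
additional error $\varepsilon$ and a factor of roughly $1/\varepsilon$ in
noiseless communication. Anshu and Jain \cite{AJ22} reduced the entanglement in
position-based coding exponentially, at fixed error, by means of embezzling
states. None of these results determines what a restriction on the shared state
costs when the error must be exponentially small.

Here we determine the worst-case cost of allowing only maximally entangled
states. Let $\EME$ denote the resulting error exponent. We first prove that
every finite-dimensional channel satisfies
\begin{equation}
\EME(\cN,R)\geq\min\{\EEA(\cN,R+E),\,E\}\qquad\text{for all }R,E\geq0 .
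\label{eq:intro-conv}
\end{equation}
This follows from a one-shot conversion that applies to every code, with no
dependence on the dimension of its shared state. Together with
\eqref{eq:intro-qww}, it gives
\begin{equation}
\EME(\cN,R)\geq\frac{1-s}{2-s}\,[I_s(\cN)-R].
\label{eq:intro-me}
\end{equation}
We then construct a family of channels on which
\eqref{eq:intro-qww}--\eqref{eq:intro-me} are all asymptotically tight as the
dimension grows. It follows that, for each $s\in[0,1)$, neither coefficient can
be increased in a bound that holds for all channels, and that the rate penalty
in \eqref{eq:intro-conv} cannot be reduced by any constant factor
(Theorem~\ref{thm:optimal}). In particular, \eqref{eq:intro-qww} is false for
codes assisted by unlimited EPR pairs, by a factor that approaches two and never
exceeds two. The same conclusions hold for the bound of Cheng and Liu.

The same family of channels, with other parameters, shows how the exponent can
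depend on the amount of entanglement. At rates $\log_2M$, for integers $M\geq5$
below an explicit threshold, the least error probability of one channel use with
Schmidt rank $D$ is $D^{-\nu+o(1)}$. The best error exponent with $Q$ entangled
qubits per use is $(\nu+o(1))Q$. We compute $\nu$ exactly
(Theorem~\ref{thm:slope}).

Section~\ref{sec:prelim} fixes the notation and states the results that we use.
Section~\ref{sec:conversion} contains the conversion and the resulting lower
bounds. In Section~\ref{sec:example} we define the channels and prove the
matching upper bounds, and Section~\ref{sec:rate} treats a limited rate of
entanglement. Section~\ref{sec:conclusion} lists some questions that remain. Two
auxiliary lemmas are proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

All systems are finite-dimensional, apart from one intermediate object in
Section~\ref{sec:code}. We write $\log$ for $\log_2$, set $-\log0=\infty$, and
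let $[M]=\{1,\ldots,M\}$. Identity operators on tensor factors are often left
implicit.

\bigskip\textbf{Codes.} Let Alice and Bob share a pure state, and let $\sigma$
be its marginal on Bob's system $S$. By restricting $S$, we assume that $\sigma$
is positive definite, so that $D=\dim S$ is the Schmidt rank. By the isometric
equivalence of purifications, the states $\theta_{SA}$ that Alice can prepare by
applying a channel to her share are exactly those with $\theta_S=\sigma$. A
\emph{code} with $M$ messages for a channel $\cN_{A\to B}$ therefore consists of
states $\theta^1_{SA},\ldots,\theta^M_{SA}$ with a common marginal $\sigma$,
together with a POVM $\{\Lambda_m\}$ on $SB$. Its error probability is
\begin{equation}
\varepsilon=\frac1M\sum_{m=1}^M\Tr\{(I-\Lambda_m)\,\cN_{A\to B}(\theta^m_{SA})\}.
\end{equation}
Mixed shared states and shared randomness give nothing more, because the error
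probability is linear in the shared state. Let $\varepsilon^*(\cN,M)$ be the
infimum of $\varepsilon$ over all codes. As in \cite{QWW18},
\begin{equation}
\EEA(\cN,R)\equiv\limsup_{n\to\infty}-\frac1n\log
\varepsilon^*(\cN^{\otimes n},\lceil2^{nR}\rceil).
\end{equation}

\bigskip\textbf{Restricted entanglement.} The \emph{spread} of the shared state
\cite{HW03,Har09} is $\log(D\|\sigma\|_\infty)$. It lies between $0$ and
$\log D$, vanishes exactly for maximally entangled states, and does not change
when a maximally entangled state is appended. Let $\varepsilon^*(\cN,M;\Delta)$
be the infimum of the error probability over codes with spread at most $\Delta$,
and define
\begin{equation}
E(\cN,R;Q)\equiv\limsup_{n\to\infty}-\frac1n\log
\varepsilon^*(\cN^{\otimes n},\lceil2^{nR}\rceil;nQ),\qquad
\EME(\cN,R)\equiv E(\cN,R;0).
\end{equation}
An upper bound on $E(\cN,R;Q)$ thus applies to codes that use an arbitrary state
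with $nQ$ qubits per party together with any number of EPR pairs. Local
measurements on $k$ EPR pairs produce a maximally entangled state of Schmidt
rank $D$, except with probability less than $D2^{-k}$. Hence
$\varepsilon^*(\cN,M;0)$ is also the infimum over codes that use only EPR pairs.

\bigskip\textbf{R\'enyi information and known bounds.} For a state $\rho_{SB}$,
$s\in[0,1)$, and $\alpha\in[1/2,1)$, let
\begin{align}
I_s(S;B)_\rho&\equiv\frac1{s-1}\log\Tr\{\rho_{SB}^{s}(\rho_S\otimes\rho_B)^{1-s}\},
\label{eq:Is}\\
I^{\downarrow}_\alpha(S;B)_\rho&\equiv\frac{\alpha}{\alpha-1}\log\Tr\Big\{\big(
\Tr_S\{\rho_S^{1-\alpha}\rho_{SB}^{\alpha}\}\big)^{1/\alpha}\Big\},
\label{eq:Idown}
\end{align}
where $\rho^0$ is the support projection of $\rho$. Let $I_s(\cN)$ and
$I^\downarrow_\alpha(\cN)$ be the suprema over $\rho_{SB}=\cN(\theta_{SA})$ with
$\theta_{SA}$ pure. For $t\in(0,1]$, the symbol $J_t(\cN)$ stands for either
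$I_{1-t}(\cN)$ or $I^{\downarrow}_{1/(1+t)}(\cN)$. Every statement below holds
for both choices.

\begin{theorem}[{\cite[Proposition~7]{QWW18}, \cite[Theorem~7.2]{CL25}}]
\label{thm:known}
For every channel $\cN$, every $R\geq0$, and every $t\in(0,1]$, we have
$\EEA(\cN,R)\geq t\,[J_t(\cN)-R]$.
\end{theorem}

The first choice of $J_t$ gives \eqref{eq:intro-qww}, and the second gives the
bound of Cheng and Liu.

\bigskip\textbf{Operator inequalities.} We use two standard facts. First,
averaging a state over the $d^2$ Heisenberg--Weyl unitaries on a $d$-dimensional
system $B$ shows that
\begin{equation}
\rho_{SB}\leq d\,\rho_S\otimes I_B .
\label{eq:dim}
\end{equation}
Second, for a positive definite operator $X$ and any vector $\ket\psi$,
\begin{equation}
\proj\psi\leq X\quad\Longrightarrow\quad\bra\psi X^{-1}\ket\psi\leq1 .
\label{eq:inverse}
\end{equation}
The next lemma uses the integral measurement studied by Beigi and Tomamichel
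\cite{BT24}. Its relation to the operator logarithm is also central to
\cite{CL25}.

\begin{lemma}
\label{lem:decoder}
Let $X_1,\ldots,X_M$ be positive definite operators with $\sum_mX_m\leq3I$. Let
$1\leq M'\leq M$ and $\delta=M'/M$. One can assign a POVM
$\{\Omega_k\}_{k=1}^{M'}$ to each list $(m_1,\ldots,m_{M'})\in[M]^{M'}$ so that
the following holds. For a uniformly random list, the conditional expectation
$\Gamma_m\equiv\mathbb{E}[\,I-\Omega_k\mid m_k=m\,]$ does not depend on $k$, and
\begin{equation}
0\leq\Gamma_m\leq I,\qquad\Gamma_m\leq3\delta X_m^{-1}.
\end{equation}
\end{lemma}

The last tool is a form of the argument of Nussbaum and Szko{\l}a \cite{NS09}.

\begin{lemma}
\label{lem:ns}
Let $\rho=\sum_e\mu_e\proj{\psi_e}$ with orthonormal vectors $\ket{\psi_e}$ and
$\mu_e>0$. Let $T=\sum_iT_i\proj i$ with an orthonormal basis $\{\ket i\}$ and
$T_i\geq0$. If $0\leq\Lambda\leq I$, then
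\begin{equation}
\Tr\{(I-\Lambda)\rho\}+\Tr\{\Lambda T\}\geq
\sum_{e,i}|\langle i|\psi_e\rangle|^2\,\frac{\mu_eT_i}{\mu_e+T_i}.
\end{equation}
\end{lemma}

\section{Classical communication assisted by maximally entangled states}
\label{sec:conversion}

\subsection{One-shot conversion of an arbitrary code}

We now turn any code into one that uses a maximally entangled state and has
fewer messages. The proof sorts the Schmidt coefficients into dyadic bins, as in
\cite{BCR11}. It also uses the principle, exploited in \cite{CH19}, that a
transmitted system of bounded dimension barely connects distant bins. It was
remarked in \cite{AJ22} that it is unclear how to apply such binning to channel
coding. One obstacle is that restricting to a bin destroys the coherence on
which the old decoder may rely. We therefore build a new decoder for a random
subcode.

\begin{theorem}
\label{thm:conversion}
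Let $\cN$ be a channel with output dimension $d$. Let $1\leq M'\leq M$ be
integers and $\delta=M'/M$. Then
\begin{equation}
\varepsilon^*(\cN,M';0)\leq4\,\varepsilon^*(\cN,M)+12\,\delta\log\frac{8d}{\delta}.
\label{eq:conversion}
\end{equation}
\end{theorem}

\begin{proof}
Fix a code $\{\theta^m,\Lambda_m\}$ with $M$ messages, marginal $\sigma$, and
error probability $\varepsilon$. Put $\rho^m=\cN(\theta^m)$.

\textbf{Encoding:} For an integer $j\geq0$, let $P_j$ be the spectral projection
of $\sigma$ for the interval $(2^{-j-1},2^{-j}]$. We consider only those $j$
with $P_j\neq0$. Define
\begin{equation}
F_j=2^{-j/2}\sigma^{-1/2}P_j,\qquad p_j=2^{-j}\Tr\{P_j\}.
\end{equation}
Then $F_j^2\leq2P_j$, $F_j\sigma F_j=2^{-j}P_j$, and $\sum_jp_j\geq1$. For fixed
$j$, the states $F_j\theta^mF_j/p_j$ all have the maximally mixed marginal on
the range of $P_j$. Draw a uniformly random list $(m_1,\ldots,m_{M'})$, and
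encode message $k$ as $F_j\theta^{m_k}F_j/p_j$.

\textbf{Decoding:} On the range of $P_j\otimes I_B$, the operators
\begin{equation}
X_{m,j}=F_j\Lambda_mF_j+I/M
\end{equation}
are positive definite, and their sum over $m$ is at most $3I$. Bob uses the POVM
from Lemma~\ref{lem:decoder}. Let $\Gamma_{m,j}$ be the operators given by that
lemma.

\textbf{Error analysis:} For each $j$ we have a random code of spread zero. Its
expected error probability is
$(Mp_j)^{-1}\sum_m\Tr\{\Gamma_{m,j}F_j\rho^mF_j\}$, and this is at least
$\varepsilon^*(\cN,M';0)$. Multiplying by $p_j$ and summing over $j$ gives
\begin{equation}
\varepsilon^*(\cN,M';0)\leq\frac1M\sum_m\sum_j\Tr\{\Gamma_{m,j}F_j\rho^mF_j\}.
\label{eq:sum-bins}
\end{equation}
Fix $m$ and a unit vector $\psi$ on $SB$, and let
$e_j=\|\Gamma_{m,j}^{1/2}F_j\psi\|^2$. From $\Gamma_{m,j}\leq I$ we get
$e_j\leq2\|P_j\psi\|^2$. For a second bound, split
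$\psi=\Lambda_m\psi+(I-\Lambda_m)\psi$. Since $F_j\Lambda_mF_j\leq X_{m,j}$, the
operator $X_{m,j}^{-1/2}F_j\Lambda_m^{1/2}$ is a contraction, and so
\begin{equation}
e_j\leq6\delta\,\|X_{m,j}^{-1/2}F_j\Lambda_m\psi\|^2+2\|F_j(I-\Lambda_m)\psi\|^2
\leq6\delta+4\|P_j(I-\Lambda_m)\psi\|^2 .
\end{equation}
Combining the two bounds and using $(I-\Lambda_m)^2\leq I-\Lambda_m$, we obtain
\begin{equation}
\sum_je_j\leq4\bra\psi(I-\Lambda_m)\ket\psi+6\sum_j\min\{\delta,\|P_j\psi\|^2\}.
\label{eq:one-vector}
\end{equation}

Only a few bins contribute to the last sum. Let
$b_\pm(\psi)=\bra\psi\sigma^{\pm1}\ket\psi$, so that $b_+b_-\geq1$ and
\begin{equation}
\|P_j\psi\|^2\leq\min\{2^{j+1}b_+,\;2^{-j}b_-\}.
\end{equation}
By summing a geometric series, the indices with $2^{j+1}b_+\leq\delta$
contribute at most $2\delta$ in total. The same holds for the indices with
$2^{-j}b_-\leq\delta$. All other indices satisfy
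$\delta/(2b_+)<2^j<b_-/\delta$, so there are at most $2+\log(b_+b_-/\delta^2)$
of them. Therefore
\begin{equation}
\sum_j\min\{\delta,\|P_j\psi\|^2\}\leq\delta\log\frac{64\,b_+(\psi)b_-(\psi)}{\delta^2}.
\label{eq:few-bins}
\end{equation}

Now let $\rho^m=\sum_e\mu_e\proj{\psi_e}$ be a spectral decomposition with
$\mu_e>0$. We have $\sum_eb_+(\psi_e)\leq\Tr\{\sigma\otimes I_B\}=d$. By
\eqref{eq:dim} and \eqref{eq:inverse}, we also have $\mu_eb_-(\psi_e)\leq d$.
Concavity of the logarithm then gives
\begin{equation}
\sum_e\mu_e\log[b_+(\psi_e)b_-(\psi_e)]
=\sum_e\mu_e\log\frac{b_+(\psi_e)}{\mu_e}+\sum_e\mu_e\log[\mu_eb_-(\psi_e)]
\leq2\log d .
\end{equation}
Averaging \eqref{eq:one-vector} and \eqref{eq:few-bins} over $\psi=\psi_e$ with
weights $\mu_e$ yields
\begin{equation}
\sum_j\Tr\{\Gamma_{m,j}F_j\rho^mF_j\}\leq4\Tr\{(I-\Lambda_m)\rho^m\}
+12\,\delta\log\frac{8d}{\delta}.
\end{equation}
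Insert this in \eqref{eq:sum-bins} and take the infimum over the original code.
\end{proof}

\subsection{Lower bounds on the i.i.d.\ error exponent}

\begin{proposition}
\label{prop:lower}
For every channel $\cN$, all $R,E\geq0$, and all $t\in(0,1]$,
\begin{align}
\EME(\cN,R)&\geq\min\{\EEA(\cN,R+E),\,E\},\label{eq:penalty}\\
\EME(\cN,R)&\geq\frac{t}{1+t}\,[J_t(\cN)-R].\label{eq:me-lower}
\end{align}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:conversion} to $\cN^{\otimes n}$ with
$M'=\lceil2^{nR}\rceil$ and $M=\lceil2^{n(R+E)}\rceil$. Then $\delta$ is within
a factor of two of $2^{-nE}$, so the last term of \eqref{eq:conversion} is
$O(n2^{-nE})$. This proves \eqref{eq:penalty}. For \eqref{eq:me-lower} we may
assume $R\leq J_t(\cN)$, and we let $E$ be its right-hand side.
Theorem~\ref{thm:known} gives $\EEA(\cN,R+E)\geq t[J_t(\cN)-R-E]=E$, and
\eqref{eq:penalty} completes the proof.
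\end{proof}

\section{Matching upper bounds from filtered erasure channels}
\label{sec:example}

\subsection{The channels and their R\'enyi information}

Let $N\geq2$ be an integer and $\kappa\in(0,1)$. The input $A=XC$ consists of an
$N$-dimensional label $X$ and a control qubit $C$. The output space is
$\mathbb{C}^N\oplus\mathbb{C}^2$. With $G=\sqrt\kappa\,\proj0+\proj1$, define
the \emph{filtered erasure channel}
\begin{equation}
\cF_{N,\kappa}(\omega_{XC})\equiv
\Big[(1-\kappa)\sum_{x=1}^N\bra{x,0}\omega\ket{x,0}\,\proj x\Big]
\;\oplus\;G\,\omega_C\,G .
\label{eq:channel}
\end{equation}
It is trace preserving because $(1-\kappa)\proj0+G^2=I$. We call the second
summand an \emph{erasure}. The label is erased with probability $\kappa$ if the
control is $\ket0$, and with certainty if the control is $\ket1$. In an erasure
Bob receives the control qubit, so the two causes of erasure remain coherent.

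\begin{lemma}
\label{lem:renyi}
Let $t\in(0,1]$ and $\kappa=N^{-1-t/(1+t)}$. Then
\begin{equation}
J_t(\cF_{N,\kappa})\geq\log N-\frac1t\log\Big(1+\frac2N\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $q=1/N$ and $S=X'C'$, and take the input
\begin{equation}
\ket\theta=\frac1{\sqrt N}\sum_x\ket{x,x}_{X'X}\otimes
\big(\sqrt{1-q}\,\ket{00}+\sqrt q\,\ket{11}\big)_{C'C}.
\end{equation}
Put $\ket\phi=\sqrt{(1-q)\kappa}\,\ket{00}+\sqrt q\,\ket{11}$ and
$p=\langle\phi|\phi\rangle\geq q$. The output and its marginals are
\begin{align}
\rho_{SB}&=\frac{(1-q)(1-\kappa)}N\sum_x\proj{x,0}\otimes\proj x\;\oplus\;
\frac{I_{X'}}N\otimes\proj\phi,\\
\rho_S&=\frac{I_{X'}}N\otimes\operatorname{diag}(1-q,\,q),\qquad
\rho_B=\frac{(1-q)(1-\kappa)}N\,I_N\oplus\operatorname{diag}((1-q)\kappa,\,q).
\end{align}
We substitute these in \eqref{eq:Is} with $s=1-t$ and in \eqref{eq:Idown} with
$\alpha=1/(1+t)$, using $(\proj\phi)^{z}=p^{z-1}\proj\phi$ for $z\geq0$. Both
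formulas give $-\frac1t\log\Xi$, with the same quantity
\begin{equation}
\Xi=(1-\kappa)(1-q)^{1+t}N^{-t}+p^{-t}\big[(1-q)^{1+2t}\kappa^{1+t}+q^{1+2t}\big].
\end{equation}
Here the first term comes from the unerased summand and the second from the
erasure. Our choices give $\kappa^{1+t}=q^{1+2t}=N^{-1-2t}$ and
$p^{-t}\leq N^t$. Hence $\Xi\leq N^{-t}(1+2/N)$.
\end{proof}

To interpret the lemma, take $t=1$. After an erasure, Bob can test a position by
projecting its qubit $C'$ and the received qubit onto $\ket\phi$. The correct
position always passes, while a wrong one passes with probability at most $2/N$.
For position-based coding, an erasure is thus nearly as informative as the label
itself.

\subsection{Upper bound for codes with limited spread}

For a code with small spread, the qubit that arrives with an erasure is worth at
most two bits, as in superdense coding. The next proposition makes this precise
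by reducing to a classical bound of the meta-converse type \cite{PPV10,MW14}. It
places no restriction on the encoders or on the Schmidt rank.

\begin{proposition}
\label{prop:upper}
Let $N\geq64$, $\kappa\in(0,1)$, and $\kappa/2\leq\eta\leq1/4$. If $R,Q\geq0$
satisfy
\begin{equation}
R-Q>\log(N+4)-\eta\log(N/4),
\label{eq:rate-cond}
\end{equation}
then
\begin{equation}
E(\cF_{N,\kappa},R;Q)\leq\eta\log\frac{2\eta}{\kappa}-\log(1-\kappa).
\label{eq:upper}
\end{equation}
\end{proposition}

\begin{proof}
Consider a code for $\cF_{N,\kappa}^{\otimes n}$ with $M\geq2^{nR}$ messages,
error probability $\varepsilon$, and $\lambda D\leq2^{nQ}$, where
$\lambda=\|\sigma\|_\infty$.

\textbf{Reduction to a classical channel:} The output space is a direct sum of
blocks indexed by $y\in([N]\cup\{*\})^n$, where $*$ marks an erasure. Block $y$
carries $|y|$ qubits, where $|y|$ is the number of erasures. Bob's state for
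message $m$ is block diagonal. Denote its blocks by $\rho^m_y$, and denote the
diagonal blocks of $\Lambda_m$ by $\Lambda_{m,y}$. Then
$\sum_m\Tr\{\Lambda_{m,y}\}=2^{|y|}D$.

For $z\in([N]\times\{0,1\})^n$, let $\sigma^m_z=\bra z\theta^m\ket z$. These are
positive semi-definite operators on $S$ whose sum over $z$ is $\sigma$. Let $W$
be the memoryless classical channel whose nonzero single-letter probabilities
are
\begin{equation}
W(x|x,0)=1-\kappa,\qquad W(*|x,0)=\kappa,\qquad W(*|x,1)=1 .
\end{equation}
Because $G^2$ is diagonal, the marginal of $\rho^m_y$ on $S$ is
$\sum_zW(y|z)\sigma^m_z$.

Let $c_y\geq0$ be arbitrary numbers, and fix $m$ and $y$. The expression
$\Tr\{(I-\Lambda)\rho^m_y\}+\lambda c_y2^{|y|}\Tr\{\Lambda\}$ is minimized over
$0\leq\Lambda\leq I$ by a projection $\Pi$. Let $P$ be the support projection of
the partial trace of $\Pi$ over the $|y|$ qubits. Then $\Pi\leq P\otimes I$.
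Moreover $\Tr\{P\}\leq2^{|y|}\Tr\{\Pi\}$, since every vector in the block has
Schmidt rank at most $2^{|y|}$. Using $\lambda\Tr\{P\}\geq\Tr\{P\sigma\}$, we
find
\begin{align}
\Tr\{(I-\Lambda_{m,y})\rho^m_y\}+\lambda c_y2^{|y|}\Tr\{\Lambda_{m,y}\}
&\geq\sum_z\big[W(y|z)\Tr\{(I-P)\sigma^m_z\}+c_y\Tr\{P\sigma^m_z\}\big]\nonumber\\
&\geq\sum_z\min\{W(y|z),c_y\}\Tr\{\sigma^m_z\}.
\end{align}
The numbers $\Tr\{\sigma^m_z\}$ form a probability distribution in $z$. Summing
over $y$ and averaging over $m$ therefore gives
\begin{equation}
\varepsilon+2^{-n(R-Q)}\sum_y4^{|y|}c_y\;\geq\;\min_z\sum_y\min\{W(y|z),c_y\}.
\label{eq:classical}
\end{equation}

\textbf{Choice of weights:} Let $h=\lceil\eta n\rceil$, with $n$ large enough
that $h\leq n/2$, and put
\begin{equation}
u=(1-\kappa)^n\Big(\frac{\kappa n}{2h}\Big)^h\leq(1-\kappa)^n,\qquad
c_y=\begin{cases}
0,&|y|<h,\\
u\big/\binom{n-|y|+h}{h},&h\leq|y|\leq n/2,\\
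u,&|y|>n/2 .
\end{cases}
\end{equation}
We claim that the right-hand side of \eqref{eq:classical} is at least $u$.
Suppose that $j$ of the control bits in $z$ equal one. If $j>n/2$, take the
output $y$ in which exactly those positions are erased and the other labels are
received. It has $W(y|z)\geq(1-\kappa)^n\geq u=c_y$. If $j\leq n/2$, there are
$\binom{n-j}h\geq(n/2h)^h$ possible outputs with exactly $h$ further erasures.
For each of them, both $c_y$ and $W(y|z)\geq\kappa^h(1-\kappa)^n$ are at least
$u/\binom{n-j}h$. This proves the claim.

Next we bound the sum on the left of \eqref{eq:classical}. There are
$\binom nkN^{n-k}$ strings with $|y|=k$, and
$\binom n{j+h}\leq\binom nj\binom{n-j}h$. Writing $k=j+h$ in the middle range,
we get
\begin{align}
\sum_y4^{|y|}c_y&\leq u\sum_{j=0}^{n}\binom njN^{n-j-h}4^{j+h}+u\,2^n(4N)^{n/2}\nonumber\\
&=u\,(N+4)^n(4/N)^h+u\,(4\sqrt N)^n
\;\leq\;2u\big[(N+4)(4/N)^\eta\big]^n .
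\end{align}
The last step uses $\eta\leq1/4$ and the inequality
$4\sqrt N\leq N(4/N)^{1/4}$, which holds for $N\geq64$. By \eqref{eq:rate-cond},
the second term of \eqref{eq:classical} is at most $u/2$ for all large $n$. Thus
$\varepsilon\geq u/2$ for all such $n$ and all codes. Finally,
$-\frac1n\log u$ converges to the right-hand side of \eqref{eq:upper}.
\end{proof}

\subsection{Optimality of the coefficients}

We can now evaluate both error exponents to leading order in $N$.

\begin{theorem}
\label{thm:asymptotic}
Fix $t\in(0,1]$. Let $\cF_N=\cF_{N,\kappa}$ with $\kappa=N^{-1-t/(1+t)}$. Put
$u_N=(\log N)/N$ and $R_N(r)=\log N-ru_N$. For every fixed $r>0$,
\begin{equation}
\lim_{N\to\infty}\frac{\EEA(\cF_N,R_N(r))}{u_N}=t\,r,\qquad
\lim_{N\to\infty}\frac{\EME(\cF_N,R_N(r))}{u_N}=\frac{t}{1+t}\,r .
\end{equation}
\end{theorem}

\begin{proof}
Write $a=t/(1+t)$. Lemma~\ref{lem:renyi} implies
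\begin{equation}
J_t(\cF_N)-R_N(r)\geq(r-o(1))\,u_N .
\label{eq:gap}
\end{equation}
The two lower bounds follow from Theorem~\ref{thm:known} and
\eqref{eq:me-lower}.

For the upper bound on $\EME$, fix $r'>r$ and take $\eta=r'/N$ and $Q=0$ in
Proposition~\ref{prop:upper}. Condition \eqref{eq:rate-cond} becomes
$(r'-r)\log N>N\log(1+4/N)+2r'$. This and the other hypotheses hold for large
$N$. Consequently,
\begin{equation}
\EME(\cF_N,R_N(r))\leq\frac{r'}N\log(2r'N^a)-\log(1-N^{-1-a})=(ar'+o(1))\,u_N ,
\end{equation}
and we let $r'$ decrease to $r$.

The upper bound on $\EEA$ follows from the conversion. Fix $v>tr$, which is
equivalent to $a(r+v)<v$. Apply \eqref{eq:penalty} with $R=R_N(r+v)$ and
$E=vu_N$:
\begin{equation}
\min\{\EEA(\cF_N,R_N(r)),\,vu_N\}\leq\EME(\cF_N,R_N(r+v))\leq(a(r+v)+o(1))\,u_N .
\end{equation}
For large $N$ the right-hand side is less than $vu_N$, so it bounds the first
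entry of the minimum. As $v$ decreases to $tr$, the number $a(r+v)$ tends to
$tr$.
\end{proof}

\begin{theorem}
\label{thm:optimal}
Fix $t\in(0,1]$ and either choice of $J_t$.
\begin{enumerate}
\item The largest constant $c$ such that $\EEA(\cN,R)\geq c\,[J_t(\cN)-R]$ for
all finite-dimensional channels and all $0\leq R\leq J_t(\cN)$ is $c=t$.
\item With $\EME$ in place of $\EEA$, the largest such constant is $c=t/(1+t)$.
\item There is no constant $c\in[0,1)$ such that
$\EME(\cN,R)\geq\min\{\EEA(\cN,R+cE),E\}$ for all finite-dimensional channels
and all $R,E\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The constants in the first two statements are admissible by
Theorem~\ref{thm:known} and \eqref{eq:me-lower}. Larger ones are excluded by
\eqref{eq:gap} and Theorem~\ref{thm:asymptotic}. For the third statement, use
the channels of Theorem~\ref{thm:asymptotic} with $t=1$, and take $R=R_N(1+c)$
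and $E=u_N$. The left-hand side is $(\frac{1+c}2+o(1))u_N$, whereas the
right-hand side is $(1+o(1))u_N$.
\end{proof}

With $t=1-s$, the two constants are those in \eqref{eq:intro-qww} and
\eqref{eq:intro-me}. For the quantity $I^\downarrow_\alpha$ of \cite{CL25}, they
are $(1-\alpha)/\alpha$ and $1-\alpha$.

\begin{remark}
For a concrete separation, take $t=1$, $N=2^{16}$, $\kappa=2^{-24}$, and
$R=16-106/N$. By Lemma~\ref{lem:renyi}, the bound \eqref{eq:intro-qww} with
$s=0$ exceeds $103/N$. Proposition~\ref{prop:upper} with $\eta=8/N$ gives
$E(\cF_{N,\kappa},R;Q)<97/N$ for every $Q\leq1/(5N)$. Thus attaining
\eqref{eq:intro-qww} on this channel requires a positive rate of spread.
Replacing the channel by its $k$th tensor power, and $R,Q$ by $kR,kQ$,
multiplies both bounds by $k$. The gap can therefore be made as large as
desired.
\end{remark}

\section{Error exponents with a limited rate of entanglement}
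\label{sec:rate}

We now keep the channel fixed and let the amount of entanglement grow. For an
integer $M$ with $5\leq M\leq N$, define $\xi>2$ and $\nu$ by
\begin{equation}
\xi+\xi^{-1}=M-2,\qquad\nu=\frac{\log(1/\kappa)}{\log\xi}-2 .
\label{eq:nu}
\end{equation}
Then $\kappa\xi^2=\xi^{-\nu}$. The condition $\nu>0$ is equivalent to
$M<2+\kappa^{1/2}+\kappa^{-1/2}$.

\begin{theorem}
\label{thm:slope}
Let $5\leq M\leq N$ be integers, let $\kappa\in(0,1)$, and suppose that $\nu>0$.
For all $0<\beta_1<\nu<\beta_2$, there is a constant $C$, depending only on
$M,\kappa,\beta_1,\beta_2$, such that
\begin{equation}
C^{-n}2^{-\beta_2\Delta}\leq\varepsilon^*(\cF_{N,\kappa}^{\otimes n},M^n;\Delta)
\leq C^{n}2^{-\beta_1\Delta}
\label{eq:power-law}
\end{equation}
for all $n\geq1$ and $\Delta\geq0$. The upper bound is met by a code of Schmidt
rank at most $2^\Delta$. In particular, $\EEA(\cF_{N,\kappa},\log M)=\infty$,
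while $E(\cF_{N,\kappa},\log M;Q)$ is finite for every $Q\geq0$ and
\begin{equation}
\lim_{Q\to\infty}\frac{E(\cF_{N,\kappa},\log M;Q)}{Q}=\nu .
\end{equation}
\end{theorem}

The statements about exponents follow from \eqref{eq:power-law}, by letting
$\Delta\to\infty$ and by setting $\Delta=nQ$, respectively. Taking $n=1$ shows
that the least error probability with Schmidt rank at most $D$ is
$D^{-\nu+o(1)}$. The next two subsections prove the two inequalities.

\subsection{A code with geometrically decaying Schmidt coefficients}
\label{sec:code}

We first build an error-free code on an infinite direct sum, and then truncate
it. Ratios of Schmidt coefficients are chosen so as to cancel overlaps between
codewords, a mechanism also used in \cite{Man26}. The levels of the direct sum
are paired in two interlocking ways, in the spirit of \cite{CS20}. The subspaces
come from alternating two operations on projections that sum to a multiple of
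the identity. These operations are due to Kruglyak, Rabanovich, and
Samo\u{\i}lenko \cite{KRS02}, and we include the construction for completeness.

\begin{lemma}
\label{lem:levels}
Let $M\geq5$ and $d_\ell=\sum_{i=-\ell}^{\ell}\xi^i$. For $\ell\geq0$ and
$m\in[M]$, there are Hilbert spaces $S_\ell$ of dimension $d_\ell$, subspaces
$K^m_\ell\subseteq S_\ell$, and isometries $V^m_\ell:K^m_\ell\to S_{\ell+1}$
such that $K^m_0=S_0$, the subspace $K^m_{\ell+1}$ is the orthogonal complement
of the range of $V^m_\ell$, and
\begin{equation}
\langle V^m_\ell f,V^{m'}_\ell f'\rangle=-\frac{d_\ell}{d_{\ell+1}}\langle f,f'\rangle
\qquad\text{for }m\neq m',\ f\in K^m_\ell,\ f'\in K^{m'}_\ell .
\label{eq:sign-flip}
\end{equation}
\end{lemma}

\begin{proof}
We maintain the invariant that the projections onto
$K^1_\ell,\ldots,K^M_\ell$ sum to $(1+y_\ell)I$ for some $y_\ell\geq2$. Start
with $S_0=\mathbb{C}$ and $y_0=M-1$.

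Given level $\ell$, let $\Sigma:\bigoplus_mK^m_\ell\to S_\ell$ add the
components, and let $\iota_m$ be the inclusion of the $m$th summand. Then
$\Sigma\Sigma^\dagger=(1+y_\ell)I$. Set $S_{\ell+1}=\ker\Sigma$. This space has
dimension $y_\ell\dim S_\ell$, and the projection onto it is
$\Pi=I-\Sigma^\dagger\Sigma/(1+y_\ell)$. Define
$V^m_\ell=\sqrt{1+1/y_\ell}\;\Pi\,\iota_m$. For all $m,m'$,
\begin{equation}
\langle V^m_\ell f,V^{m'}_\ell f'\rangle
=\frac{1+y_\ell}{y_\ell}\Big(\delta_{m,m'}-\frac1{1+y_\ell}\Big)\langle f,f'\rangle .
\end{equation}
The coefficient is $1$ if $m=m'$ and $-1/y_\ell$ otherwise. Also
$\sum_mV^m_\ell V^{m\dagger}_\ell=(1+1/y_\ell)I$ on $S_{\ell+1}$. The invariant
therefore holds at the next level with $y_{\ell+1}=M-2-1/y_\ell\geq2$.

The dimensions start with $1$ and $M-1$, and they obey
$\dim S_{\ell+2}=(M-2)\dim S_{\ell+1}-\dim S_\ell$. The numbers $d_\ell$ satisfy
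the same recurrence and initial conditions. Hence $\dim S_\ell=d_\ell$ and
$y_\ell=d_{\ell+1}/d_\ell$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:power-law}]
Since $\xi>2$, we have $d_\ell\leq2\xi^\ell$, and so
$\kappa^\ell d_\ell^2\leq4\xi^{-\nu\ell}$. On $S=\bigoplus_{\ell\geq0}S_\ell$ we
can therefore define the state
\begin{equation}
\sigma=\bigoplus_{\ell\geq0}\lambda_\ell I_{S_\ell},\qquad
\lambda_\ell=\frac{\kappa^\ell d_\ell}{\sum_{i\geq0}\kappa^id_i^2}.
\end{equation}
The denominator is at least one, so level $\ell$ has probability
$\lambda_\ell d_\ell\leq4\xi^{-\nu\ell}$.

\textbf{Encoding:} For each $m$ and $\ell$, and each vector $f$ in an
orthonormal basis of $K^m_\ell$, let
\begin{equation}
\ket{\chi^m_{\ell,f}}_{SC}=\sqrt{\lambda_\ell}\,\ket f\ket0
+\sqrt{\lambda_{\ell+1}}\;V^m_\ell\ket f\ket1,\qquad
\theta^m=\proj m_X\otimes\sum_{\ell,f}\proj{\chi^m_{\ell,f}} .
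\end{equation}
In the marginal of $\theta^m$ on $S$, the terms with index $\ell$ contribute
$\lambda_\ell$ times the projection onto $K^m_\ell$, and $\lambda_{\ell+1}$
times the projection onto the complement of $K^m_{\ell+1}$ in $S_{\ell+1}$. As
$K^m_0=S_0$, the marginal equals $\sigma$ for every $m$.

\textbf{Decoding:} If no erasure occurs, Bob receives $m$. In the erasure block,
his state is supported on the closed span of the vectors
$G\ket{\chi^m_{\ell,f}}$. Two such vectors with different $\ell$ are orthogonal.
For equal $\ell$ and $m\neq m'$, equation \eqref{eq:sign-flip} gives
\begin{equation}
\bra{\chi^m_{\ell,f}}G^2\ket{\chi^{m'}_{\ell,f'}}
=\Big(\kappa\lambda_\ell-\lambda_{\ell+1}\frac{d_\ell}{d_{\ell+1}}\Big)\langle f,f'\rangle=0 .
\end{equation}
The $M$ outputs thus have orthogonal supports. Taking tensor products, we obtain
$M^n$ inputs for $n$ channel uses, again denoted by $\theta^m$, with marginal
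$\sigma^{\otimes n}$. Their outputs $\rho^m$ have mutually orthogonal support
projections $\Lambda_m$.

\textbf{Truncation and error analysis:} Let $\Pi_k$ project $S^{\otimes n}$ onto
the levels $(\ell_1,\ldots,\ell_n)$ whose sum is at most $k$. Put
$D_k=\Tr\{\Pi_k\}$ and $\pi_k=\Tr\{(I-\Pi_k)\sigma^{\otimes n}\}$. The states
$\Pi_k\theta^m\Pi_k/(1-\pi_k)$ have a common marginal of rank $D_k$. Decode them
with the operators $\Pi_k\Lambda_m\Pi_k$, assigning the remaining outcome
arbitrarily. Since $\sqrt{\rho^m}\Lambda_m=\sqrt{\rho^m}$, the Cauchy--Schwarz
inequality gives
\begin{equation}
(1-\pi_k)^2=\big|\Tr\{\sqrt{\rho^m}\,\Lambda_m\Pi_k\sqrt{\rho^m}\}\big|^2
\leq\Tr\{\Lambda_m\Pi_k\rho^m\Pi_k\}.
\end{equation}
This finite-dimensional code therefore has error probability at most $\pi_k$.

Define $b>1$ by $b^{1+\beta_1}=\xi^{\nu-\beta_1}$, so that
$b\xi^{-\nu}=(b\xi)^{-\beta_1}<1$, and let $C_0=4b/(b-1)$. The sum of
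$b^{-(\ell_1+\cdots+\ell_n)}$ over all levels equals $(b/(b-1))^n$. Comparing
with this sum term by term gives
\begin{equation}
D_k\leq C_0^n(b\xi)^k,\qquad
\pi_k\leq C_0^n(b\xi^{-\nu})^{k+1}=C_0^n(b\xi)^{-\beta_1(k+1)} .
\end{equation}
Choose the largest $k$ with $D_k\leq2^\Delta$, which exists because $D_0=1$ and
$D_k\to\infty$. Then $2^\Delta<C_0^n(b\xi)^{k+1}$, and so
$\pi_k\leq C_0^{(1+\beta_1)n}2^{-\beta_1\Delta}$.
\end{proof}

\subsection{Lower bound on the error probability}

For the converse, it is enough to count the errors made when all $n$ labels are
erased. We compare Bob's state with an operator built from a fractional power of
$\sigma$.

\begin{proposition}
\label{prop:converse}
Let $5\leq M\leq N$ and $\kappa\in(0,1)$, and let $\beta\geq0$ satisfy
$\beta>\nu$. There is a $\zeta>0$, depending only on $M,\kappa,\beta$, such that
for all $n\geq1$ and $\Delta\geq0$,
\begin{equation}
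\varepsilon^*(\cF_{N,\kappa}^{\otimes n},M^n;\Delta)\geq
\frac{\zeta^{2+\beta}}2\Big(\frac\kappa2\Big)^{(2+2\beta)n}2^{-\beta\Delta}.
\label{eq:converse}
\end{equation}
\end{proposition}

\begin{proof}
Let $\gamma=1/(1+\beta)\in(0,1]$ and $p=\gamma/(1+\gamma)=1/(2+\beta)$. The
assumption $\beta>\nu$ says that $\kappa^{-p}<\xi$. We can thus define
$\zeta\in(0,1/3)$ by
\begin{equation}
(1+\kappa^p)(1+\kappa^{-p})=(1-3\zeta)M .
\end{equation}
For $j\in\{0,1\}^n$, let $g_j\in[\kappa^n,1]$ be the $j$th diagonal entry of
$(G^2)^{\otimes n}$. Put
\begin{equation}
L=(2/\kappa)^n,\qquad a_\pm=\sum_jg_j^{\pm p}=(1+\kappa^{\pm p})^n,\qquad
\omega_j=\frac{a_-g_j^{p}+\gamma\,a_+g_j^{-p}}{1+\gamma}.
\end{equation}
Then $1\leq\omega_j\leq L$ and $\sum_j\omega_j=a_+a_-\leq(1-3\zeta)M^n$.

Consider a code with $M^n$ messages, error probability $\varepsilon$, Schmidt
rank $D$, and spread at most $\Delta$. Write its marginal as
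$\sigma=\sum_r\sigma_r\proj r$ in an eigenbasis, and let
$Z=\Tr\{\sigma^\gamma\}$. Fix a message $m$. The block of Bob's state in which
all labels are erased is $\rho^m=G^{\otimes n}\theta^m_{SC^n}G^{\otimes n}$. It
satisfies
\begin{equation}
\sum_jg_j^{-1}\bra j\rho^m\ket j=\sigma,
\label{eq:marginal}
\end{equation}
where each summand is a positive semi-definite operator on $S$.

\textbf{An inequality for one eigenvector:} Let $\psi$ be a unit eigenvector of
$\rho^m$ with eigenvalue $\mu>0$. For $i=(r,j)$, define
\begin{equation}
w_i=|\langle r,j|\psi\rangle|^2,\qquad x_i=\frac{\sigma_r}\mu,\qquad
v_i=\frac{w_i}{g_jx_i},\qquad H(\psi)=\sum_iv_ix_i^\gamma .
\end{equation}
Clearly $\sum_iw_i=1$. By \eqref{eq:marginal}, the vector
$\ket{\psi_j}=\langle j|\psi\rangle$ on $S$ obeys
$\mu\proj{\psi_j}\leq g_j\sigma$. Hence \eqref{eq:inverse} gives
\begin{equation}
\sum_rv_{(r,j)}\leq1\qquad\text{for each }j .
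\label{eq:column}
\end{equation}
It follows that $\sum_iv_i\leq2^n$, and we also have
$\sum_iv_ix_i\leq\kappa^{-n}$. Since $x^\gamma\leq1-\gamma+\gamma x$, this gives
$H(\psi)\leq L$.

Set $z_i=g_j^{1-p}x_i$. Then $x_i^\gamma=g_j^{-p}z_i^\gamma$,
$w_i=v_ig_j^pz_i$, and $w_ix_i^\gamma=v_iz_i^{1+\gamma}$. For any set
$\mathcal I$ of indices,
\begin{align}
\Big(\sum_{i\in\mathcal I}v_ix_i^\gamma\Big)\Big(\sum_{i'\in\mathcal I}w_{i'}\Big)
&=\sum_{i,i'\in\mathcal I}v_iv_{i'}\,g_j^{-p}g_{j'}^{p}\,z_i^\gamma z_{i'}\nonumber\\
&\leq\sum_{i,i'\in\mathcal I}v_iv_{i'}\,g_j^{-p}g_{j'}^{p}\,
\frac{\gamma z_i^{1+\gamma}+z_{i'}^{1+\gamma}}{1+\gamma}
\;\leq\;\sum_{i\in\mathcal I}w_i\,\omega_j\,x_i^\gamma .
\label{eq:amgm}
\end{align}
The first inequality is the weighted arithmetic--geometric mean inequality. The
second uses $\sum_iv_ig_j^{\pm p}\leq a_\pm$, which follows from
\eqref{eq:column}.

Take $\mathcal I=\{i:x_i^\gamma\leq2L\}$ and let
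$\bar w=\sum_{i\notin\mathcal I}w_i$. For $i\notin\mathcal I$ we have $x_i>1$,
and so $v_ix_i^\gamma=w_ix_i^{\gamma-1}/g_j\leq Lw_i$. Together with
$H(\psi)\leq L$, this gives
\begin{equation}
H(\psi)\leq(1-\bar w)\sum_{i\in\mathcal I}v_ix_i^\gamma+2L\bar w
\leq\sum_iw_i\,\omega_j\min\{x_i^\gamma,2L\},
\label{eq:truncated}
\end{equation}
where the last step uses \eqref{eq:amgm} and $\omega_j\geq1$.

\textbf{Summing over eigenvectors:} Let $\rho^m=\sum_e\mu_e\proj{\psi_e}$ be a
spectral decomposition with $\mu_e>0$. By \eqref{eq:marginal},
\begin{equation}
\sum_e\mu_e^\gamma H(\psi_e)
=\sum_{r,j}\sigma_r^{\gamma-1}g_j^{-1}\bra{r,j}\rho^m\ket{r,j}=Z .
\label{eq:total}
\end{equation}
Define
\begin{equation}
\tau=\Big(\frac{\zeta Z}{L^2D}\Big)^{1/\gamma},\qquad
c=\frac{\zeta\,\tau^{1-\gamma}}{2L^2},\qquad
T=c\;\sigma^\gamma\otimes\sum_j\omega_j\proj j .
\end{equation}
There are at most $2^nD\leq LD$ eigenvalues. Those below $\tau$ therefore
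contribute at most $L^2D\tau^\gamma=\zeta Z$ to \eqref{eq:total}.

Consider an eigenvector $\psi$ with eigenvalue $\mu\geq\tau$. The eigenvalue
$T_i=c\mu^\gamma\omega_jx_i^\gamma$ of $T$ is at least
$T_i'=c\mu^\gamma\omega_j\min\{x_i^\gamma,2L\}$, and
$T_i'\leq2cL^2\mu^\gamma\leq\zeta\mu$. Using \eqref{eq:truncated}, we find
\begin{equation}
\sum_iw_i\frac{\mu T_i}{\mu+T_i}\geq\sum_iw_i\frac{\mu T'_i}{\mu+T'_i}
\geq(1-\zeta)\sum_iw_iT_i'\geq(1-\zeta)\,c\,\mu^\gamma H(\psi).
\end{equation}
Let $\Lambda_m$ now denote the compression of Bob's POVM element to the block
under consideration. Lemma~\ref{lem:ns} and \eqref{eq:total} imply
\begin{equation}
\Tr\{(I-\Lambda_m)\rho^m\}+\Tr\{\Lambda_mT\}\geq(1-\zeta)^2cZ\geq(1-2\zeta)cZ .
\end{equation}
Average this over $m$. The first term averages to at most $\varepsilon$. The
operator $T$ does not depend on $m$, so the second term averages to
$\Tr\{T\}/M^n\leq(1-3\zeta)cZ$. Since $(1-\gamma)/\gamma=\beta$, we conclude
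that
\begin{equation}
\varepsilon\geq\zeta cZ=\frac{\zeta^{2+\beta}}{2L^{2+2\beta}}\;Z^{1+\beta}D^{-\beta}.
\end{equation}
Finally, $Z\geq\|\sigma\|_\infty^{\gamma-1}$, and so
$Z^{1+\beta}D^{-\beta}\geq(D\|\sigma\|_\infty)^{-\beta}\geq2^{-\beta\Delta}$.
\end{proof}

Taking $\beta=\beta_2$ completes the proof of Theorem~\ref{thm:slope}.

\begin{remark}
If $\nu<0$, then Proposition~\ref{prop:converse} applies with $\beta=0$, and its
bound does not depend on the shared state. Thus, for integers $5\leq M\leq N$,
the exponent $\EEA(\cF_{N,\kappa},\log M)$ is infinite when
$M<2+\kappa^{1/2}+\kappa^{-1/2}$ and finite when
$M>2+\kappa^{1/2}+\kappa^{-1/2}$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

As a statement about all channels, the position-based bound of \cite{QWW18} has
the best possible coefficient, and its use of partially entangled states cannot
be avoided. With EPR pairs the best coefficient falls from $1-s$ to
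$(1-s)/(2-s)$. More generally, the worst-case cost of restricting to EPR pairs
is one bit of rate for each bit of error exponent. For filtered erasure channels
at the rates covered by Theorem~\ref{thm:slope}, we also found the exact
asymptotic gain in the exponent from each additional entangled qubit.

Theorem~\ref{thm:optimal} concerns the worst case over channels of unbounded
dimension. It leaves room for better bounds on particular channels, and we have
not determined the worst case in a fixed dimension. Theorem~\ref{thm:slope}
covers only rates that are logarithms of integers. We do not know whether
\eqref{eq:nu}, with $2^R$ in place of $M$, gives the correct slope at the rates
in between. It would also be interesting to know whether an analogue of
Theorem~\ref{thm:conversion} holds for the multiple-access codes of
\cite{QWW18}, where each sender shares a separate state with the receiver.

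\appendix

\section{Proofs of Lemmas~\ref{lem:decoder} and~\ref{lem:ns}}

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
Given a list, let $Y=\sum_kX_{m_k}$ and
\begin{equation}
\Omega_k=\int_0^\infty(Y+uI)^{-1}X_{m_k}(Y+uI)^{-1}\,du .
\end{equation}
These operators are positive semi-definite. They sum to $I$ because
$\int_0^\infty y(y+u)^{-2}du=1$ for $y>0$. By symmetry, $\Gamma_m$ does not
depend on $k$, and clearly $0\leq\Gamma_m\leq I$.

Let $Y'=Y-X_{m_k}$. By the integral formula for the derivative of the operator
logarithm, $I-\Omega_k$ is the derivative of $z\mapsto\ln(Y+zY')$ at $z=0$. This
map is operator concave on $[-1,\infty)$, so its derivative at $0$ is at most
its increment from $-1$ to $0$:
\begin{equation}
I-\Omega_k\leq\ln(X_{m_k}+Y')-\ln X_{m_k}.
\end{equation}
The other entries of the list are independent of $m_k$, and
$\mathbb{E}[Y']=\frac{M'-1}M\sum_mX_m\leq3\delta I$. Operator concavity and
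monotonicity of the logarithm now give
\begin{equation}
\Gamma_m\leq\ln(X_m+3\delta I)-\ln X_m=\ln(I+3\delta X_m^{-1})\leq3\delta X_m^{-1}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ns}]
Since $I-\Lambda\geq(I-\Lambda)^2$ and $\Lambda\geq\Lambda^2$, the left-hand
side is at least
\begin{equation}
\sum_{e,i}\Big(\mu_e\,|\bra i(I-\Lambda)\ket{\psi_e}|^2
+T_i\,|\bra i\Lambda\ket{\psi_e}|^2\Big).
\end{equation}
The two matrix elements in each summand add up to $\langle i|\psi_e\rangle$. It
remains to apply the inequality
$(\mu+T)(\mu|a|^2+T|b|^2)\geq\mu T|a+b|^2$, valid for $\mu,T\geq0$ and complex
$a,b$. Its two sides differ by $|\mu a-Tb|^2$.
\end{proof}

\end{document}
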